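# Counting the proxies needed to identify a direct effect when every proxy may be invalid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Altman and Syrgkanis measure clinician bias as a direct effect that bypasses a hidden mediator, and they repair violated assumptions by discarding proxies. We determine how far this repair can be improved. We study their partially linear model with $p$ proxies on each side, a mediator of dimension at most $k$, and proxy loadings in general position. Every variable may violate its independence restriction with up to $d\ge1$ unknown proxies on the other side.

No method identifies the effect throughout this model with fewer than $4d+2k-1$ proxies per side, and this number is exact once $d\ge(k-1)2^{k-1}$. For all $k$ and $d$, the number needed lies between constant multiples of $d+dk/\log^2(2d)$ and $d+dk/\log(2d)$. For the worst pattern of violations, discarding proxies needs order $dk/\log(2d)$ of them, even with generic parameters and a known pattern. In contrast, if the mediator's dimension is known and the loadings avoid a null set, $4d+2k-1$ proxies always suffice.

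*Keywords:* proximal causal inference, invalid proxies, hidden mediators, lower bounds

## 1. Introduction

An audit of diagnostic decisions must separate the effect of a patient's attribute from the effect of that patient's unobserved health. Liu, Altman and Syrgkanis [1] do so with two groups of health proxies, such as survey answers and laboratory values. Their method requires the groups to be independent given health, the attribute and the covariates. Their specification tests reject the full proxy sets in the UK Biobank, so they search for subsets that pass.

Such a search suits violations confined to a few proxies. However, violations may also be spread thinly over all of them. A medication can affect one sleep question and two laboratory values, and the same can happen for every question in the survey. Then most *pairs* of proxies obey the model, although no single proxy does.

In this work we count the proxies needed in that situation. For generic loadings and a mediator of known dimension $k$, selection can be improved polynomially: with $d=k$ violations per variable, it can need order $k^2/\log k$ proxies where $6k-1$ suffice. Over all loadings in general position, no method gains more than a logarithmic factor. For fixed $k$ and large $d$ we find the exact threshold. Each variable may have violations with about a quarter of the opposite proxies, and no more.

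*Disclaimer:* These results are mathematical. We analyze no patient data and make no claim about which violations occur in the UK Biobank.

## 2. Method

### 2.1. Background

#### 2.1.1. Overview

Let $D$ be a binary attribute, $Y$ the outcome, $W$ the covariates and $M\in\mathbb R^r$ the hidden mediator. The proxies are $Z_1,\dots,Z_p$ and $X_1,\dots,X_p$. Write $X_0=Y$, $[p]=\{1,\dots,p\}$ and $\tilde V=V-\mathbb E[V\mid W]$. All variables are square integrable, and $\mathbb E[\tilde D^2]>0$. We assume partial linearity:

$$\mathbb E[X_j\mid D,M,W]=f_j^\top M+s_jD+\phi_j(W),\qquad j=0,\dots,p.\tag{1}$$

Under the ignorability condition of [1], $\theta=s_0$ is the controlled direct effect. The assumptions of [1, Lemma 1] imply (1) with $s_1=\dots=s_p=0$.

Define an observable matrix $N$, indexed by $\{0,\dots,p\}^2$, and loadings $g_0,\dots,g_p\in\mathbb R^r$ as follows, where $i\ge1$:

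$$N_{0j}=\frac{\mathbb E[\tilde X_j\tilde D]}{\mathbb E[\tilde D^2]},\quad N_{ij}=\mathbb E[\tilde Z_i(\tilde X_j-N_{0j}\tilde D)],\quad g_0=\frac{\mathbb E[\tilde M\tilde D]}{\mathbb E[\tilde D^2]},\quad g_i=\mathbb E[\tilde Z_i(\tilde M-g_0\tilde D)].$$

Substituting (1) gives

$$N=L+S,\qquad L_{ij}=g_i^\top f_j,\qquad S_{0j}=s_j,\qquad S_{ij}=\mathbb E\,\mathrm{Cov}(Z_i,X_j\mid D,M,W)\quad(i\ge1).\tag{2}$$

Thus $\theta=S_{00}$. We call every other nonzero entry of $S$ a **link**. Links join $D$ to some $X_j$, some $Z_i$ to $Y$, or some $Z_i$ to some $X_j$. The model of [1] has no links. As in [1], dependence within $Z$ and within $(X,Y)$ is allowed.

**Definition.** For integers $p\ge k\ge1$ and $d\ge1$, the class $\mathcal M(p,k,d)$ consists of the models with $1\le r\le k$ that satisfy:

1. *General position.* Any $r$ of $f_1,\dots,f_p$ are linearly independent, and so are any $r$ of $g_1,\dots,g_p$.
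2. *Few links.* Each of $D,Z_1,\dots,Z_p$ is linked to at most $d$ of $X_1,\dots,X_p$. Each of $Y,X_1,\dots,X_p$ is linked to at most $d$ of $Z_1,\dots,Z_p$.

A *decomposition* is any choice of loadings and a matrix $S$ with these two properties. The positions and sizes of the links are unknown.

The effect is *identified* if models in the class with the same observed law have the same $\theta$. Let $p^*(k,d)$ be the least $p\ge k$ at which this holds. Identification persists for larger $p$, since extra proxies can be ignored.

#### 2.1.2. Related works

Proximal identification goes back to work including [2], and Deaner [3] exploits the low rank created by many valid proxies. For invalid proxies, Rakshit, Shi and Tchetgen Tchetgen [4] adapt the majority rule for instruments [5] to a linear model with a scalar confounder. Yu, Shi and Tchetgen Tchetgen [6] assume valid outcome proxies and a known minimum number of valid treatment proxies. Other methods search for valid proxies using rank constraints [7, 8]. These approaches rely on some proxies being valid. Our restriction concerns only pairs.

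Equation (2) is a low-rank plus sparse decomposition. Standard deterministic guarantees [9, 10] allow $d$ of order $p/(\mu k)$, where $\mu\ge1$ measures incoherence. Under general position, we obtain an exact threshold whose leading term does not involve $k$. We use the completion of minors studied by Király, Theran and Tomioka [11] and the counting argument of Kővári, Sós and Turán [12].

The closest precursor of the quarter threshold is by Jackson, Jordán and Tanigawa [13]. They show that observing slightly more than half of each row determines a large generic positive semidefinite matrix of fixed rank. Our Theorem 1 covers all loadings in general position, and Theorem 2 allows rank proportional to the size of the matrix.

Finally, Lovett [14] raised the problem of finding zero blocks in sparse low-rank matrices and related it to matrix rigidity. Intersection matrices of small sets are the known examples without large zero blocks [15, 16]. Theorem 5 borrows this idea. Its new step is to write such a matrix as the difference of two causal models that are both in general position.

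### 2.2. Our method

We fit (2) to all the proxies at once. Proofs are in the Appendix.

**Theorem 1 (Identification).** *The effect is identified in $\mathcal M(p,k,d)$ if*

$$p\ge4d+2k-1\qquad\text{and}\qquad p\binom{p-2d}{k}\Big/\binom pk>2k-2.\tag{3}$$

The second condition can be dropped for almost all loadings. Let $G$ and $F$ have rows $g_1^\top,\dots,g_p^\top$ and $f_1^\top,\dots,f_p^\top$.

**Theorem 2 (Generic identification).** *Let $p\ge4d+2k-1$. There is a Lebesgue-null set $\mathcal B\subset\mathbb R^{p\times k}$ with the following property. Suppose a model in $\mathcal M(p,k,d)$ has $r=k$ and $G,F\notin\mathcal B$. Then every model in the class with the same $N$ has the same $\theta$.*

No genericity is asked of the links or of the competing model.

For estimation, call a decomposition *$\sigma$-regular* if all its loadings have norm at most $1/\sigma$, and all $r\times r$ submatrices of $G$ and $F$ have least singular value at least $\sigma$. Every decomposition is $\sigma$-regular for some $\sigma>0$. Given an estimate $\hat N$, minimize the largest entry $\|\hat N-L-S\|_\infty$ over $\sigma$-regular decompositions and set $\hat\theta=\hat S_{00}$. The minimum exists because the loadings range over a compact set and there are finitely many link patterns.

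**Theorem 3 (Estimation).** *Suppose the true decomposition is $\sigma$-regular. Under (3),*

$$|\hat\theta-\theta|\le C\|\hat N-N\|_\infty,$$

*where $C$ depends only on $p,k,\sigma$. Under the assumptions of Theorem 2, the same bound holds with $C$ depending also on the true model.*

For fixed $p$, any root-$n$ estimate of $N$ therefore gives a root-$n$ estimate of $\theta$. Sample moments suffice when $W$ is absent and fourth moments are finite. Under (3) the bound is uniform in the sizes of the links, including links too small to detect.

## 3. Results

### 3.1. The exact threshold

**Theorem 4.** *Let $k,d\ge1$, $p=4d+2k-2$ and $\theta_1\ne\theta_2$. There are two models in $\mathcal M(p,k,d)$ with the same observed law and with direct effects $\theta_1$ and $\theta_2$.*

### 3.2. Violations that no test can detect

When $k$ is large, many more proxies can be needed, even if the data fit the model of [1] exactly. Put $\ell=\lceil\log_2d\rceil+5$.

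**Theorem 5.** *Let $\theta_1\ne0$ and suppose*

$$k\le p<\frac12\Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac{d-1}{2\ell^2}\Big\rfloor .$$

*There are two models in $\mathcal M(p,k,d)$, both with $r=k$, that have the same observed law. The first has no links, satisfies all the identification assumptions of [1], and has direct effect $\theta_1$. The second has direct effect zero.*

For example, take $d=k$ large. There can then be order $k^2/\log^2k$ proxies, with each variable linked to a fraction $O(\log^2k/k)$ of those on the other side.

**Corollary 1 (Number of proxies).** *For all $k,d\ge1$,*

$$\max\Big\{4d+2k-1,\ \frac{dk}{48\ell^2}\Big\}\ \le\ p^*(k,d)\ \le\ 4d+2k+\frac{8dk}{\ln(2d)}.$$

*If $d\ge(k-1)2^{k-1}$, then $p^*(k,d)=4d+2k-1$.*

The exact formula does require $d$ to be superpolynomial in $k$ before it becomes a quarter rule. Indeed, $p^*=O(d)$ forces $\log(2d)=\Omega(\sqrt k)$.

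### 3.3. Limits of proxy selection

For $I,J\subseteq[p]$, say that $(I,J)$ *returns* $\theta_0$ if some $h,\gamma$ satisfy the primal, dual and strength conditions of [1]:

$$\mathbb E[(\tilde Y-h^\top\tilde X_J-\theta_0\tilde D)(\tilde Z_I;\tilde D)]=0,\quad \mathbb E[\tilde X_J(\tilde D-\gamma^\top\tilde Z_I)]=0,\quad \mathbb E[\tilde D(\tilde D-\gamma^\top\tilde Z_I)]\ne0.$$

**Theorem 6.** *Let $k\le p<dk/(2\ln(ed))$. There is a pattern of $Z$–$X$ links, with at most $d$ per proxy and none at $D$ or $Y$, such that the following holds. For $r=k$ and Lebesgue-almost all loadings and link values, no pair $(I,J)$ returns the true $\theta$.*

*Conversely, under (3), every model in $\mathcal M(p,k,d)$ has $k$ proxies on each side with no links to one another or to $D$ and $Y$.*

The first statement applies to every rule for choosing subsets, including one that knows the links. In the range $4d+2k-1\le p<dk/(2\ln(ed))$, almost all of these models are still covered by Theorems 2 and 3.

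## 4. Discussion

### 4.1. Limitations

First, Corollary 1 leaves a gap of order $\log(2d)$ outside the exact range. Lovett's conjecture [14] would close it in favor of the lower bound (Appendix A.6). None of our theorems assumes that conjecture.

Second, our estimator involves a combinatorial search, and its constant can be large. We make no claim about the conditioning of the loadings in our examples.

Finally, links are conditional covariances, so indirect paths count. If $Z_i$ shares a cause with $X_j$ and $X_j$ affects $Y$, then $Z_i$ is typically linked to $Y$ as well.

### 4.2. Interpretation and application of results

The application in [1] has 65 outcome proxies, and its rank test finds four significant singular values. As an illustration, take $p=65$ on both sides and $k=4$. For $d=14$, condition (3) holds because $63\le65$ and $65\binom{37}4/\binom{65}4>6.3$. For $d=15$, at least 67 proxies are needed. At these dimensions, **14 links per variable can be tolerated and 15 cannot**.

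Theorem 2 does not make the examples of Theorem 5 harmless. Their loadings can be moved off $\mathcal B$ by arbitrarily small changes, and their conditionally Gaussian laws vary continuously in total variation. In the range of Theorem 5, no estimator is therefore uniformly consistent, even over generic loadings.

## Appendix A. Proof of main theoretical claims

For two decompositions, put $\Delta=L^{(1)}-L^{(2)}$, and let $\Delta^\circ$ be its $[p]\times[p]$ block. Let $E$ be the set of positions other than $(0,0)$ that are links in neither decomposition. Every row, including row 0, has at least $p-2d$ positions of $E$ among the columns $[p]$. The same holds with rows and columns exchanged.

On $E$ we have $\Delta=N^{(1)}-N^{(2)}$. If $N^{(1)}=N^{(2)}$, then $\theta_2-\theta_1=\Delta_{00}$.

### A.1. From matrices to causal models

**Lemma 1.** *Two decompositions of the same $N$ arise from structural models with the same observed law. If a decomposition has no links, its model satisfies the identification assumptions of [1].*

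*Proof.* Omit $W$. Take independent $D\sim\mathrm{Bernoulli}(1/2)$ and $\xi\sim\mathcal N(0,I_r)$, and set

$$M=g_0D+\xi,\qquad Z_i=g_i^\top(M-g_0D)+e_i',\qquad X_j=f_j^\top M+S_{0j}D+e_j$$

for $i\ge1$ and $j\ge0$. The errors are centered, jointly Gaussian and independent of $(D,\xi)$, with

$$\mathrm{Cov}(e_i',e_j)=S_{ij},\qquad \mathrm{Cov}(e')=\kappa I-GG^\top,\qquad \mathrm{Cov}(e)=\kappa I-(f_j^\top f_{j'})_{j,j'\ge0}.$$

One large $\kappa$ makes the joint covariance positive definite for both decompositions. Each model has the prescribed loadings and links, satisfies ignorability, and has direct effect $S_{00}$.

Given $D$, the vectors $Z$ and $(X_0,\dots,X_p)$ are jointly Gaussian. Their means are $0$ and $(N_{0j}D)_j$, each has covariance $\kappa I$, and their cross-covariances are $N_{ij}$. This law depends only on $N$ and $\kappa$.

Without links, $Z\perp(X,Y)\mid(D,M)$ and $X\perp D\mid M$. The conditional means in [1, Lemma 1] are linear. Both $F$ and $\mathrm{Cov}(M,Z)=G^\top$ have rank $r$, so the primal and dual equations are solvable. The strength condition holds because $Z$ is independent of $D$. ∎

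### A.2. Proof of Theorem 1

**Intuition.** Two explanations of the data must agree on a small block. Agreement then spreads one entry at a time, and (3) prevents it from stopping.

**Lemma 2.** *Take two $\sigma$-regular decompositions, sets $I,J\subseteq[p]$ of size $k$, and indices $i\notin I$, $j\notin J$, either of which may be 0. Suppose $|\Delta|\le\eta$ on $(I\cup\{i\})\times(J\cup\{j\})$, except possibly at $(i,j)$. Then $|\Delta_{ij}|\le C(k,\sigma)\eta$.*

*Proof.* Suppose the dimensions differ, say $r_1>r_2$. An $r_1\times r_1$ block of $L^{(1)}$ inside $I\times J$ has least singular value at least $\sigma^2$, while the same block of $L^{(2)}$ is singular. Hence $\eta\ge\sigma^2/k$, and the claim follows from $|\Delta_{ij}|\le2\sigma^{-2}$.

If both dimensions equal $r$, choose $I'\subseteq I$ and $J'\subseteq J$ of size $r$. Both matrices satisfy

$$L_{ij}=L_{iJ'}L_{I'J'}^{-1}L_{I'j}.$$

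All three factors are bounded in terms of $k$ and $\sigma$. Subtract the two identities and use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. ∎

Let $\bar E$ be the closure of $E$ under the corresponding rule: add $(i,j)$ whenever all other positions of such a $(k+1)\times(k+1)$ block are present.

**Lemma 3.** *Under (3), $(0,0)\in\bar E$.*

*Proof.* Choose $k$ columns uniformly from $[p]$. By (3), the expected number of rows in $[p]$ with all $k$ positions in $E$ exceeds $2k-2$. So $E$ contains a block with $2k-1$ rows and $k$ columns. Extend it to a maximal block $I\times J\subseteq\bar E$ with $I,J\subseteq[p]$.

A row in $[p]\setminus I$ has at most $k-1$ positions of $\bar E$ in $J$. Otherwise the rule would fill in all of $J$, contradicting maximality. Thus $I\ne[p]$ implies $|J|\le2d+k-1<p$. The same statements hold for columns. Hence either $I=J=[p]$, or both sets have size at most $2d+k-1$.

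Consider the second case. By symmetry assume $a=|I|\ge|J|$. Then $x=a-k+1$ satisfies $k\le x\le2d$. Choose $p-a$ columns in $[p]\setminus J$ and count the positions of $E$ between them and $I$. Each row contributes at least $p-a-2d$, and each column at most $k-1$. Therefore

$$a(p-a-2d)\le(k-1)(p-a),\qquad\text{that is,}\qquad x(p-a-2d)\le2d(k-1).$$

But $p\ge4d+2k-1$ gives

$$x(p-a-2d)\ge x(2d+k-x)=2dk+(x-k)(2d-x)\ge2dk,$$

a contradiction. So $[p]^2\subseteq\bar E$. Row 0 and column 0 each have at least $k$ positions in $E$, and one more step adds $(0,0)$. ∎

If $N^{(1)}=N^{(2)}$, then $\Delta$ vanishes on $E$. By Lemma 2 it vanishes on $\bar E$, so $\theta_1=\theta_2$. This proves Theorem 1.

### A.3. Proof of Theorem 2

**Intuition.** A perturbation that does not raise the rank must share many directions with the loadings. Sparse matrices have too few parameters to do this for generic loadings.

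Call a $p\times p$ matrix *sparse* if each row and column has at most $2d$ nonzero entries.

**Lemma 4.** *For $p\ge4d+2k-1$, there is a null set $\mathcal B\subset\mathbb R^{p\times k}$ such that every $G\notin\mathcal B$ and every nonzero sparse $H$ satisfy*

$$\dim(\operatorname{col}G\cap\operatorname{col}H)<\tfrac12\operatorname{rank}H.$$

*Proof.* Matrices of rank below $k$ form a null set. Suppose $G$ has rank $k$ and the inequality fails, with $\operatorname{rank}H=\rho$ and intersection dimension $a$. Then $1\le a\le k$ and $a\le\rho\le2a$. Up to finitely many choices of supports, $G$ is specified by:

- $\rho$ independent vectors with at most $2d$ nonzero entries each, up to scale, which takes $\rho(2d-1)$ parameters;
- an $a$-dimensional subspace of their span, which takes $a(\rho-a)$;
- a $k$-dimensional space containing that subspace, which takes $(k-a)(p-k)$;
- a basis of that space, which takes $k^2$.

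These matrices $G$ lie in a semialgebraic set of dimension at most

$$pk-a(p-k)+\rho(2d-1)+a(\rho-a)\le pk-a(p-4d-2k+2)<pk.$$

A finite union of such sets is null. ∎

Now let $G,F\notin\mathcal B$. For a nonzero sparse $H$ of rank $\rho$, write $H=UV^\top$ with $\rho$ columns in each factor. Put $a=\dim(\operatorname{col}G\cap\operatorname{col}U)$ and $b=\dim(\operatorname{col}F\cap\operatorname{col}V)$. Lemma 4, applied to $H$ and $H^\top$, gives $a+b<\rho$. Sylvester's rank inequality yields

$$\operatorname{rank}(GF^\top-H)=\operatorname{rank}\big([G,\,U][F,\,-V]^\top\big)\ge k+\rho-a-b>k.\tag{4}$$

For a competing decomposition of $N$, the matrix $\Delta^\circ$ is sparse and $GF^\top-\Delta^\circ$ has rank at most $k$. Hence $\Delta^\circ=0$. Row 0 and column 0 each have at least $k$ positions in $E$, so Lemma 2 gives $\Delta_{00}=0$. ∎

### A.4. Proof of Theorem 3

The fitted matrix $\hat L+\hat S$ is within $2\|\hat N-N\|_\infty$ of $N$. It is therefore enough to prove $|\theta'-\theta|\le C\|N'-N\|_\infty$ for every $\sigma$-regular decomposition of any matrix $N'$. Under (3), this follows from Lemma 3 and at most $(p+1)^2$ applications of Lemma 2.

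In the generic case, suppose there are decompositions with $|\theta_t-\theta|>t\eta_t$, where $\eta_t=\|N_t-N\|_\infty$ and $t\to\infty$. Since $|\theta_t-\theta|\le\eta_t+2\sigma^{-2}$, we have $\eta_t\to0$. Pass to a subsequence with a fixed dimension, a fixed link pattern and convergent loadings. Its limit decomposes $N$, so Appendix A.3 shows that $\Delta_t^\circ\to0$ and that the dimension is $k$.

If $\|\Delta_t^\circ\|=O(\eta_t)$, Lemma 2 gives $|\theta_t-\theta|=O(\eta_t)$, a contradiction. Otherwise, along a subsequence, $\eta_t/\|\Delta_t^\circ\|\to0$ and $\Delta_t^\circ/\|\Delta_t^\circ\|\to H\ne0$. The limit $H$ vanishes on $E\cap[p]^2$, so it is sparse.

The matrix $H$ is also tangent at $GF^\top$ to the manifold of rank-$k$ matrices. Hence $PHQ=0$, where $P$ and $Q$ project onto the orthogonal complements of $\operatorname{col}G$ and $\operatorname{col}F$. In the notation of (4), however,

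$$\operatorname{rank}(PHQ)\ge(\rho-a)+(\rho-b)-\rho>0.$$

This is again a contradiction. ∎

### A.5. Proof of Theorem 4

**Intuition.** Split the proxies into two halves and reverse the mediator's sign on one half. Only entries joining different halves change. We make $k-1$ of them zero in each row and column, and let each model explain half of the rest by links.

**Proof.** Put $q=2d+k-1$, so $p=2q$. Define the real $q\times q$ matrix

$$T_{ij}=\prod_{t=1}^{k-1}\sin\frac{\pi(j-i-t)}q .$$

It vanishes exactly when $j-i\in\{1,\dots,k-1\}$ modulo $q$. Its support thus consists of $2d$ cyclic diagonals, one of which is the main diagonal.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$. Up to nonzero row and column factors, $T_{ij}$ is the value at $z=\omega^{j-i}$ of $\prod_{t=1}^{k-1}(z-\omega^t)$. By the Gaussian binomial theorem, the coefficient of $z^{k-1-s}$ in this polynomial is

$$(-1)^s\omega^{s(s+1)/2}\prod_{t=1}^s\frac{1-\omega^{k-t}}{1-\omega^t},\qquad 0\le s\le k-1.$$

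It is nonzero because $k-1<q$. Up to the row and column factors, $T$ is therefore a product of a $q\times k$ Vandermonde matrix, an invertible diagonal matrix and a $k\times q$ Vandermonde matrix, with distinct nodes in both. So $T$ has rank $k$, and all its $k\times k$ minors are nonzero. Choose a real factorization $T=UV^\top$ with $k$ columns. Any $k$ rows of $U$, and any $k$ rows of $V$, are independent.

Split $[p]$ into halves $A$ and $B$. For an invertible $k\times k$ matrix $R$, set

$$G_A=U,\qquad F_B=V,\qquad G_B=UR^{-1},\qquad F_A=VR^\top.$$

Then $G_AF_B^\top=G_BF_A^\top=T$. Given two independent families whose sizes sum to $k$, some invertible map sends the second into a complement of the first. Each required determinant is thus a nonzero rational function of $R$, and a generic $R$ puts $G$ and $F$ in general position.

Let $g_0$ be the first row of $U$, and let $f_0$ be $\lambda$ times the first row of $V$, where $2\lambda T_{11}=\theta_2-\theta_1$. These loadings define $L^{(1)}$. To define $L^{(2)}$, negate $G_B$, $F_B$ and $f_0$. This preserves general position.

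The difference $\Delta^\circ$ is zero on $A\times A$ and $B\times B$, and equals $2T$ on the other two blocks. Away from the corner, row 0 and column 0 of $\Delta$ each have $2d$ nonzero entries. Also $\Delta_{00}=\theta_2-\theta_1$.

Give the first model $d$ of the nonzero cyclic diagonals in each block, $d$ of the nonzero entries in row 0, and $d$ of those in column 0. Set $S^{(1)}=-\Delta$ at these positions, and $S^{(2)}=\Delta$ at the remaining positions off the corner. Set the corners to $\theta_1$ and $\theta_2$, and all other entries to zero. Both link conditions hold, and $L^{(1)}+S^{(1)}=L^{(2)}+S^{(2)}$. Lemma 1 completes the proof. ∎

### A.6. Proof of Theorem 5 and Corollary 1

**Intuition.** Small random sets rarely intersect, so vectors supported on them have a sparse Gram matrix. Yet any $k$ of these vectors span about $k/2$ dimensions or more. The remaining dimensions can be filled by generic coordinates that cancel between the two models.

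**Proof of Theorem 5.** Put $v=\lfloor k/2\rfloor$ and $K=\lfloor(d-1)/(2\ell^2)\rfloor$. The hypothesis implies $v,K\ge1$.

*Step 1: the sets.* Draw $Kv$ independent subsets of $[2v]$, each formed by $\ell$ uniform draws with replacement. Since $2^\ell\ge32K$, the probability that some $v$-element set contains $v$ of them is at most

$$\binom{2v}v\binom{Kv}v2^{-\ell v}\le(4eK2^{-\ell})^v\le(e/8)^v<\tfrac12.$$

Two of the sets intersect with probability at most $\ell^2/(2v)$, so each meets at most $K\ell^2/2$ others in expectation. Call a set heavy if it meets more than $2K\ell^2$ others. By Markov's inequality, each set is heavy with probability at most $1/4$. Hence more than half are heavy with probability at most $1/2$.

Fix an outcome that avoids both bad events. Since $p<Kv/2$, we can keep $p+1$ sets $A_0,\dots,A_p$ that are not heavy. Each meets at most $2K\ell^2+1\le d$ of these sets, counting itself.

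Among any $k$ of the sets, some $v$ have distinct representatives. Otherwise König's theorem would give a cover of their incidence graph with fewer than $v$ vertices. At least $k-v+1>v$ sets would then lie within fewer than $v$ elements, which we have excluded.

*Step 2: a sparse Gram matrix.* Choose $x_j\in\mathbb R^{2v}$ with support $A_j$ and generic entries. Distinct representatives for $v$ sets make a $v\times v$ minor a nonzero polynomial. So any $k$ of the $x_j$ span at least $v$ dimensions. The matrix $(x_i^\top x_j)$ has at most $d$ nonzero entries per row and column, and its corner is positive.

*Step 3: the two models.* For an invertible $2v\times2v$ matrix $R$, split

$$Rx_j=(x_j',x_j''),\qquad R^{-\top}x_i=(y_i',y_i'')$$

into halves of length $v$. For generic $R$, any $k$ of the $x_j''$ span $\mathbb R^v$, and so do any $k$ of the $y_i'$. Indeed, by Step 2, each of these finitely many requirements holds outside a proper algebraic set. Fix such an $R$.

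With free vectors $\alpha_j,\beta_i\in\mathbb R^v$ and $\alpha_j',\beta_i'\in\mathbb R^{k-2v}$, define

$$f_j^{(1)}=(\alpha_j+x_j',\ x_j'',\ \alpha_j'),\qquad g_i^{(1)}=(y_i',\ \beta_i+y_i'',\ \beta_i'),$$

$$f_j^{(2)}=(\alpha_j,\ x_j'',\ \alpha_j'),\qquad g_i^{(2)}=(y_i',\ \beta_i,\ \beta_i').$$

Expanding the products gives

$$\Delta_{ij}=y_i'^\top x_j'+y_i''^\top x_j''=x_i^\top x_j.$$

Any $k$ loadings from one of the four families form a matrix with $v$ fixed independent columns and $k-v$ free columns. A generic choice of the free vectors therefore puts all four families in general position.

Multiply $f_0^{(1)}$ and $f_0^{(2)}$ by a common constant so that $\Delta_{00}=-\theta_1$. Let $S^{(1)}$ have corner $\theta_1$ and no links, and put $S^{(2)}=S^{(1)}+\Delta$. These are two decompositions of the same matrix, and the second has effect zero. Apply Lemma 1. ∎

**Proof of Corollary 1.** Theorem 4 gives $p^*\ge4d+2k-1$. This already exceeds $dk/(48\ell^2)$ if $k=1$ or $d\le2\ell^2$. Otherwise $v\ge k/3$ and $K\ge d/(8\ell^2)$, and Theorem 5 gives $p^*\ge Kv/2\ge dk/(48\ell^2)$.

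For the upper bounds, let $p\ge4d+2k-1$ and $u=2d/(p-k+1)\le1/2$. Then

$$\binom{p-2d}k\Big/\binom pk\ge(1-u)^k\ge\max\{2^{-k},e^{-2uk}\}.$$

If $d\ge(k-1)2^{k-1}$, then $p2^{-k}>2k-2$, so (3) holds at $p=4d+2k-1$. In general, take $p=4d+2k-1+\lceil8dk/\ln(2d)\rceil$. Then $2uk\le\frac12\ln(2d)$, and

$$pe^{-2uk}\ge4k\sqrt{2d}/\ln(2d)\ge4k.$$

So (3) holds again. ∎

**The remaining gap.** Lovett's conjecture states that a real $n\times n$ matrix of rank $\rho$, with at most a fraction $\varepsilon<1/2$ of nonzero entries, has a zero square block of side $n\exp(-O(\sqrt{\varepsilon\rho}))$.

Given two decompositions of $N$, restrict $\Delta$ to $p-2d$ rows with $(i,0)\in E$ and $p-2d$ columns with $(0,j)\in E$. Here $\rho\le2k$ and $\varepsilon\le2d/(p-2d)$. If $p\ge C(d+dk/\ln^2(2d))$ with $C$ large, the conjecture supplies a zero $k\times k$ block. Lemma 2 would then give identification, matching our lower bound up to a constant.

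### A.7. Proof of Theorem 6

**Intuition.** For generic parameters, a pair of subsets can return the true effect only if it contains $k$ proxies per side with no links between them. Random links destroy every such block.

**Proof.** Take the union of $d$ independent uniform perfect matchings between the two sides. A given $k\times k$ block is free of links with probability at most $(1-k/p)^{kd}$. The expected number of such blocks is at most

$$\exp\{2k\ln(ep/k)-k^2d/p\}<1,$$

because $p/k<d$ and $kd/p>2\ln(ed)$. Fix a pattern with no such block.

Suppose $(I,J)$ returns $\theta$. The primal equation says that $N_{I0}=N_{IJ}h$ and $L_{00}=N_{00}-\theta=N_{0J}h$. The dual equation says that

$$\mathbb E[\tilde D(\tilde D-\gamma^\top\tilde Z_I)]\,N_{0J}=\gamma^\top N_{IJ},$$

and the scalar on the left is nonzero. Consequently

$$\operatorname{rank}\begin{pmatrix}L_{00}&N_{0J}\\N_{I0}&N_{IJ}\end{pmatrix}=\operatorname{rank}N_{IJ}.\tag{5}$$

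Let $\nu$ be the size of a largest matching of links within $I\times J$. For almost all parameters,

$$\operatorname{rank}N_{IJ}=\min\{|I|,|J|,k+\nu\}.$$

The upper bound holds because König's theorem covers the links with $\nu$ rows and columns. To attain it, put ones on a largest matching of links and zeros on the other links. Then let $L$ place up to $k$ further ones in distinct unused rows and columns. The relevant minor is thus a nonzero polynomial in the parameters.

The same argument shows that the left side of (5) is $\min\{|I|+1,|J|+1,k+\nu\}$ almost everywhere. There are finitely many pairs $(I,J)$, so a single null set covers all exceptions. Outside it, (5) forces $|I|,|J|\ge k+\nu$. Deleting the $\nu$ covering rows and columns then leaves a $k\times k$ block without links, a contradiction.

For the converse, keep $p-d$ proxies $Z_i$ not linked to $Y$ and $p-d$ proxies $X_j$ not linked to $D$. Choose $k$ of the retained $X_j$ uniformly. By (3), the expected number of retained $Z_i$ linked to none of them is at least

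$$(p-d)\binom{p-2d}k\Big/\binom{p-d}k\ \ge\ \frac p2\binom{p-2d}k\Big/\binom pk\ >\ k-1.$$

Some choice therefore leaves at least $k$ such $Z_i$. ∎
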